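# A Sharp Threshold for Sim-to-real Transfer in Unstable Systems with Partial Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Zhong, Jin and Wang (2022) bound the sim-to-real gap of robust adversarial training in linear quadratic Gaussian (LQG) systems by $\tilde O(\mathrm{poly}(d)\sqrt H)$, where $d$ is the dimension and $H$ the horizon. They assume that the real system is open-loop stable. We determine how much instability such a guarantee tolerates. Suppose that a bounded number of modes grow at rate at most $\lambda>1$ and all other modes decay at rate $\gamma<1$. If $\lambda\gamma<1$, the gap is still $\tilde O(\mathrm{poly}(d)\sqrt H)$. If $\lambda\gamma>1$, every policy can be forced to have gap $e^{\Omega(d)}$, even with one unstable mode, one sensor, and only the input matrix unknown. The threshold comes from an exact law: the best achievable tail index of the largest input or output is $1+\log(1/\gamma)/\log\lambda$. Above the threshold, the worst-case price for linear combinations of $k$ base simulators is $e^{\Theta(k)}$.

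## 1 Introduction

Training in simulation is most attractive when the real system cannot safely be left to run, as with a robot that must balance. The transferred policy then has to find out which simulator it is facing while the state is already growing.

Hu, Zhong, Jin and Wang (2022) model the simulators as a known class of LQG systems containing the real one. They show that the policy with the smallest worst-case excess cost has a gap of order $\sqrt H$, with a coefficient at most polynomial in the dimension. Their first assumption is open-loop stability. It cannot simply be dropped, since systems with many unstable modes force an exponential cost (Chen and Hazan, 2021). Physical systems, however, often have a few unstable modes and many stable ones. This suggests the following question:

> *How unstable can the simulators be before the sim-to-real gap stops being polynomial in the dimension?*

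One might expect any bounded number of well-conditioned unstable modes to be harmless. For typical trajectories this is true. But the gap is an expectation, and the answer for it also depends on the *stable* modes. We make three contributions.

- **A threshold.** Let at most $r$ modes grow at rate at most $\lambda$, and let the rest decay at rate $\gamma$. For fixed $r$, the gap is polynomial in $d$ if $\lambda\gamma<1$ (Theorem 1). It can be exponential in $d$ if $\lambda\gamma>1$ (Theorem 2).
- **The optimal tail.** Moments of the peak signal of order below $\alpha_\star=1+\log(1/\gamma)/\log\lambda$ can be kept polynomial in $d$. Moments of order above $\alpha_\star$ cannot (Theorem 3).
- **Low-rank classes.** Above the threshold, linear combinations of $k$ base simulators cost $e^{\Theta(k)}$ in the worst case, up to polynomial factors (Theorem 4).

The threshold has a short explanation. The learner must find an input direction that reaches the unstable mode. Suppose it tries a random direction and watches for $j$ steps. With probability about $(\gamma/\lambda)^j$, the coupling is so weak that the stable response hides the unstable one. Meanwhile the cost grows by $\lambda^{2j}$, and the product is $(\lambda\gamma)^j$.

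Our lower bound uses a determinant identity to show that no adaptive input sequence does better. Our upper bound handles several unstable modes by suppressing those already reached while it searches for the others.

### 1.1 Related Work

**Sim-to-real Transfer.** We use the framework of Chen et al. (2022) and Hu, Zhong, Jin and Wang (2022). The low-rank classes of Theorem 4 come from the latter.

**Control without a Stabilizing Controller.** Chen and Hazan (2021) prove upper and lower bounds exponential in the system size. Their hard instance has a Gaussian state matrix, and so has many unstable modes. Liu (2026) determines expected regret rates for fixed compact LQG families without a common stabilizer. The constants depend on the family, and the start-up pulses grow exponentially with the number of inputs. Sun and Jadbabaie (2026) give a transient bound exponential in the number of candidate controllers. The hardness results of Tsiamis et al. (2022) and Zeng et al. (2023) use systems whose conditioning deteriorates with the dimension. Ours are uniformly well conditioned.

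**Few Unstable Modes.** The closest positive results are those of Hu, Wierman and Qu (2022) and Zhang, Nakahira and Qu (2024). They avoid the exponential blow-up with high probability when the state is observed. Spectral hypotheses resembling ours, such as $|\lambda_1|^2|\lambda_{r+1}|<|\lambda_r|$, appear there as sufficient conditions. Zhang, Nakahira and Qu (2025) study the sample complexity under partial observations. To our knowledge, neither a polynomial bound on the expected cost nor an obstruction to one was known.

**Techniques.** Thresholds for moment stability are classical for plants with randomly varying coefficients (Athans et al., 1977; Ranade and Sahai, 2019), whereas our plant is fixed. We borrow large identification impulses from Chen and Hazan (2021) and a restart safeguard like that of Liu (2026). We use feedback on the uncontrolled output as in Simchowitz et al. (2020). The quadratic error of certainty equivalence is due to Mania et al. (2019), and we prove the version that we need.

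## 2 Preliminaries

### 2.1 Finite-horizon Linear Quadratic Gaussian

A system $\Theta=(A,B,C)$ evolves as
$$x_{h+1}=Ax_h+Bu_h+w_h,\qquad y_h=Cx_h+z_h,$$
with $x_h\in\mathbb R^n$, $u_h\in\mathbb R^m$ and $y_h\in\mathbb R^p$. Put $d=n+m+p$. The *noise vectors* $x_0,w_h,z_h$ are independent standard Gaussians.

A policy chooses $u_h$ from the history up to $y_h$ and may randomize. For $H\ge2$, its cost is
$$V^\pi(\Theta)=\mathbb E\sum_{h=0}^Hc_h,\qquad c_h=y_h^\top Qy_h+u_h^\top Ru_h .$$
Let $V^\star(\Theta)$ be the optimal cost and $J^\star(\Theta)$ the optimal average cost. We write $\zeta_h=(y_h,u_h)$ and call $M=\max_{h\le H}\|\zeta_h\|$ the *peak*.

**Notation.** A *filter* is a formal power series $\Phi=\sum_{i\ge0}\Phi_i\omega^i$ in the delay $\omega$. It acts on signals by convolution. A vector is identified with the signal that equals it at time $0$ and vanishes later. The filter $G$ has the Markov parameters $G_0=0$ and $G_i=CA^{i-1}B$ as coefficients.

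The symbols $\lesssim$, $O$, $\Omega$ and $c$ involve constants that depend only on $r,\kappa,\lambda,\gamma$ below and on the moment exponents. We write $\mathrm{poly}$ for $(d\log H)^{O(1)}$.

### 2.2 Sim-to-real Transfer and Robust Adversarial Training

The learner knows a compact simulator class $\mathscr E$ containing the real system $\Theta^\star$. The gap and the robust adversarial training oracle are
$$\mathrm{Gap}(\pi)=V^\pi(\Theta^\star)-V^\star(\Theta^\star),\qquad \pi_{\rm RT}\in\arg\min_\pi\sup_{\Theta\in\mathscr E}\,[V^\pi(\Theta)-V^\star(\Theta)].$$
If the minimum is not attained, take any policy within $1$ of it. To bound $\mathrm{Gap}(\pi_{\rm RT})$, it suffices to exhibit one policy with a small gap on every simulator.

## 3 Main Results

Fix an integer $r\ge1$ and constants $\kappa\ge1$ and $0<\gamma<1<\lambda$. Assume $\kappa^{-1}I\preceq Q,R\preceq\kappa I$.

**Assumption 1.** Every $\Theta\in\mathscr E$ has $\|A\|,\|B\|,\|C\|\le\kappa$. For some $S$ with $\|S\|,\|S^{-1}\|\le\kappa$,
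$$SAS^{-1}=\begin{pmatrix}A_1&0\\0&A_2\end{pmatrix},\qquad SB=\begin{pmatrix}B_1\\B_2\end{pmatrix},\qquad CS^{-1}=(C_1\ \ C_2),$$
where:

- $A_1$ has size at most $r$ and spectral radius at most $\lambda$;
- $\|A_2^i\|\le\kappa\gamma^i$ for all $i\ge0$;
- the $r$-step controllability matrix of $(A_1,B_1)$ has a right inverse of norm at most $\kappa$;
- the $r$-step observability matrix of $(A_1,C_1)$ has a left inverse of norm at most $\kappa$.

The decomposition may vary with $\Theta$. Repeated eigenvalues, Jordan blocks and eigenvalues on the unit circle are allowed. An empty block $A_1$ gives the open-loop stable case.

**Theorem 1.** Under Assumption 1, if $\lambda\gamma<1$, then
$$\mathrm{Gap}(\pi_{\rm RT})\le\mathrm{poly}\cdot\sqrt H .$$

In the lower bounds, $\kappa$ is any sufficiently large constant depending on $\lambda$ and $\gamma$.

**Theorem 2 (Lower Bound).** Let $\lambda\gamma>1$. For every large $d$ there is a class of dimension $d$ satisfying Assumption 1 with $r=p=1$, whose members share $A$ and $C$, with the following property. For every $H\ge d$ and every policy $\pi$, some $\Theta^\star\in\mathscr E$ has $\mathrm{Gap}(\pi)\ge e^{\Omega(d)}$.

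Both theorems reflect the tail of the peak. Put
$$\alpha_\star=1+\frac{\log(1/\gamma)}{\log\lambda}.$$
Then $\alpha_\star>2$ exactly when $\lambda\gamma<1$.

**Theorem 3 (Tail Index).** Let $\gamma<1<\lambda$ be arbitrary.

(a) Under Assumption 1, for each $1\le\alpha<\alpha_\star$ there is a policy with $\mathbb E M^\alpha\le\mathrm{poly}$ on every simulator.

(b) For every large $d$ there is a class of the form in Theorem 2 with the following property. For every $H\ge d$, every policy and every $x\in[1,e^{cd}]$, some simulator has $\mathbb P(M\ge x)\gtrsim x^{-\alpha_\star}$.

Since $\alpha_\star>1$, the median peak can always be kept polynomial. A guarantee at a fixed confidence level therefore cannot detect the threshold.

A class has *rank $k$* if its members are linear combinations of $k$ fixed triples $(A,B,C)$.

**Theorem 4 (Low-rank Classes).** Under Assumption 1, every rank-$k$ class satisfies
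$$\mathrm{Gap}(\pi_{\rm RT})\le\mathrm{poly}\cdot\big(\sqrt H+e^{O(k)}\big).$$
If $\lambda\gamma>1$ and $k$ is large, there is such a class with $r=p=1$ and $d=O(k^2)$ on which every policy has worst-case gap $e^{\Omega(k)}$ for all $H\ge k$.

## 4 Analysis

We reduce the upper bounds to finding a stabilizing controller while controlling one moment of the peak. We then solve that problem and construct the hard class. Theorem 4 is proved in Appendix D.

### 4.1 The Reduction

Call $\Theta'$ *close* to $\Theta$ if $\|G'_i-G_i\|\le\epsilon_0$ for all $i\le\tau$. The constants $\tau$ and $\epsilon_0$ are fixed in Lemma 10, which shows that the optimal controller of $\Theta'$ then stabilizes $\Theta$.

**Definition 1 (Warm-up).** An *$(\alpha,\Gamma)$-warm-up* is a randomized control procedure with parameters $q,N\ge1$. It *succeeds* if it stops within $d^{O(1)}N$ steps and returns a simulator close to $\Theta^\star$. For every $\Theta^\star\in\mathscr E$ and every fixed sequence of noise vectors of norm at most $q$, we require
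$$\mathbb P(\text{failure})=O(2^{-N}),\qquad \mathbb E[M_0^\alpha;\ \text{success}]\le(\Gamma q)^\alpha,$$
where $M_0$ is the peak during the procedure.

**Lemma 5 (Reduction).** Let $1\le\alpha<\alpha'$, and suppose there is an $(\alpha',\Gamma)$-warm-up with $1\le\Gamma\le e^{O(d^2)}$. Then some policy has $\mathbb EM^\alpha\le\mathrm{poly}\cdot\Gamma^\alpha$ on every simulator. If $\alpha=2$, its gap is at most $\mathrm{poly}\cdot(\sqrt H+\Gamma^2)$.

The proof is in Appendix B.

### 4.2 The Warm-up Algorithm

Fix $1\le\alpha<\alpha_\star$, so that $\gamma\lambda^{\alpha-1}<1$. Choose $\beta\in(\gamma,1)$ and $\Lambda>\lambda$ with $\beta\Lambda^{\alpha-1}<1$, and put $\mu=\Lambda/\beta$. Since $A_1$ has bounded size and norm, $\|A^i\|\lesssim\Lambda^i$. In Sections 4.2 and 4.3 the noise is fixed and bounded by $q$.

**Scales.** Define
$$\theta_0=b_0d,\qquad j_i=\lceil b_1\log\theta_i\rceil,\qquad \theta_{i+1}=\theta_i^{\,b_2},\qquad \bar\theta=\theta_{(r+1)^2}.$$
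Choose the constant $b_1$ so that
$$\theta_i^{\,9\alpha+5}(\beta\Lambda^{\alpha-1})^{j_i}\le1. \tag{1}$$
In particular, $\theta_i^{14}\beta^{j_i}\le1$. Next take $b_2$ large, so that $\theta_{i+1}$ exceeds the finitely many quantities of the form $\theta_i^{\,c}c^{\,j_i}$ that arise below. Finally take $b_0$ large.

Constants hidden by $\lesssim$ in this construction do not depend on $b_0,b_1,b_2$, so a factor $\theta_0$ absorbs them. All the scales used are $d^{O(1)}$.

**Measuring the State.** The learner tracks the *gauge*
$$\sigma_t=\max\Big\{\underline\sigma,\ \max_{i<t}\beta^{t-i}\|\zeta_i\|\Big\},\qquad \underline\sigma=\bar\theta q .$$
By Lemma 8, $\|x_t\|\lesssim\sigma_t$.

An *impulse experiment* has a direction $g$ with $\|g\|\le1$, a length $j$ and an accuracy $\epsilon\le1$. It applies $u_t=ag$ with $a=c\Lambda^j\sigma_t/\epsilon$, followed by $j$ zero inputs. For large $c$, we have $\|y_{t+i}/a-G_ig\|\le\epsilon$ for all $i\le j$. The signals and the new gauge are $\lesssim\Lambda^{2j}\sigma_t/\epsilon$.

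**Partial Stabilization.** On a window of length $j$, define norms for signals and for filters by
$$|f|=\max_{i<j}\beta^{-i}\|f_i\|,\qquad |\Phi|=\sum_{i<j}\beta^{-i}\|\Phi_i\| .$$
Then $|\Phi f|\le|\Phi||f|$. Split $G=G^{(1)}+G^{(2)}$ according to the two blocks of Assumption 1. We have $|G^{(1)}|\lesssim\mu^j$ and $|G^{(2)}|\lesssim1$.

The next lemma suppresses everything that a given set of input directions can reach. It is proved in Appendix C.

**Lemma 6 (Partial Controller).** Let $U$ have $s\le r$ columns of norm at most $1$. After $s$ impulse experiments, which multiply the gauge by $d^{O(1)}$, the learner can find an index $i\in[s(r+1),\,s(r+1)+r]$ and a feedback law with the following property.

Put $\theta=\theta_i$ and $j=j_i$. Add the feedback for $j$ steps to an open-loop input $u^0$, and let $y^0$ be the output that $u^0$ alone would have produced. Then $\zeta=Wy^0+(0,u^0)$ on this window, for a fixed filter $W$ satisfying
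$$|W|\le\theta^2,\qquad|WGU|\le\theta^2 .$$

**Testing a Direction.** A *test of $g$ at level $\ell\ge1$* runs this feedback for $j$ steps, with $u^0$ equal to the impulse $\ell\sigma g$. Here $\sigma$ is the gauge at the start of the test. The *score* of the test is $|\zeta|/(\ell\sigma)$.

**Algorithm 1.**

1. Let $U$ be empty.
2. Obtain $\theta$, $j$ and a feedback law from Lemma 6. Set $\ell=1$.
3. Draw $g$ uniformly from the unit ball of $\mathbb R^m$ and test it at level $\ell$. Call the test *quiet* if its score is at most $3\theta^5$. Repeat this step while the tests are quiet. After $N$ consecutive quiet tests, go to step 5.
4. After a test that is not quiet, test the same $g$ at level $\mu^j$. If the score is at least $\theta^5$, append $g$ to $U$ and go to step 2. Otherwise replace $\ell$ by $\theta\ell$ and go to step 3.
5. For each input coordinate, run tests with $g=0$ and $\ell=1$ until the gauge equals $\underline\sigma$. Then run an impulse experiment on that coordinate, with length $\tau$ and accuracy $\epsilon_0/(2\sqrt m)$.
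6. Return a simulator whose first $\tau$ Markov parameters are within $\epsilon_0/2$ of the estimates.

### 4.3 Moment Bound of the Algorithm

**Theorem 7.** Algorithm 1 is an $(\alpha,d^{O(1)})$-warm-up.

Theorems 1 and 3(a) follow from Lemma 5 and Theorem 7, applied with a slightly larger exponent.

*Proof.* **Step 1: the response to a test.** Fix $U$ and its feedback law. Define linear maps from vectors to signals by
$$F\xi=W\,(C_1A_1^i\xi)_{i<j},\qquad Dg=WG^{(1)}g=\omega FB_1g .$$
Let $\phi=\|F\|$, where signals carry the norm $|\cdot|$. Lemma 6 gives
$$\phi\lesssim\theta^2\mu^j,\qquad \|DU\|\lesssim\theta^2 . \tag{2}$$
We also claim that
$$\phi\lesssim\|D\|+\theta^2 . \tag{3}$$

By controllability, a unit vector $\xi$ equals $\sum_{l<r}A_1^lB_1g_l$ with $\|g_l\|\le\kappa$. From time $r$ on, the signal $\omega^r(C_1A_1^i\xi)_i$ agrees with $\sum_l\omega^{r-1-l}G^{(1)}g_l$. Before time $r$, they differ by $O(1)$. Hence $|\omega^rF\xi|\lesssim\|D\|+\theta^2$, which bounds the first $j-r$ terms of $F\xi$.

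By Cayley–Hamilton, $|\det(I-\omega A_1)F\xi|\lesssim\theta^2$. This is a recurrence of order at most $r$ with bounded coefficients, and it extends the bound to the last $r$ terms. This proves (3).

During a test, $y^0$ is the sum of $\ell\sigma Gg$, the free responses of the two blocks, and a noise term of norm $\lesssim\mu^jq\le\sigma$. Therefore
$$\big|\zeta-\ell\sigma Dg-F\xi\big|\le\theta^3\ell\sigma,\qquad\|\xi\|\le\theta\sigma, \tag{4}$$
where $\xi$ is the first block of the state when the test starts. The new gauge is at most $\max\{\underline\sigma,\beta^j\sigma,\beta^j|\zeta|\}$.

**Step 2: step 4 is reached $O(1)$ times.** By (2) and (4), the score at level $\mu^j$ is within $2\theta^4$ of $|Dg|$.

Suppose that step 4 raises the level. Then $|Dg|\le\theta^5+2\theta^4$, although the first score exceeded $3\theta^5$. By (4), $\theta\phi/\ell\ge\theta^5$. So the level in step 3 always satisfies
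$$\ell\le\max\{1,\phi\}. \tag{5}$$
By (2), it is raised $O(1)$ times for each $U$.

We next show by induction that $B_1U$ has full column rank $s$, with smallest singular value at least $1/\theta_{s(r+1)}$. Suppose that $g$ is appended, so that $|Dg|\ge\theta^5/2$. Write $B_1g=B_1Uv+\xi^\perp$, with $\xi^\perp$ orthogonal to the range of $B_1U$. Then $\|v\|\lesssim\theta$, and (2) gives
$$\theta^5/2\lesssim\theta^3+\theta^2\mu^j\|\xi^\perp\| .$$
Thus $\|\xi^\perp\|\ge\mu^{-j}$. The smallest singular value of $B_1[U,g]$ is then $\gtrsim\mu^{-j}/\theta$, and so is at least $1/\theta_{i+1}$. This completes the induction. Since $B_1$ has at most $r$ rows, at most $r$ directions are appended.

**Step 3: quiet tests.** Condition on the past, which fixes $\xi$. By (4), a quiet test requires
$$|Dg+F\xi/(\ell\sigma)|\le4\theta^5 .$$
Apply a norm-one linear functional whose composition with $D$ has norm $\|D\|$. Each one-dimensional marginal of $g$ has density at most $\sqrt m$. So a test is quiet with probability at most $8\sqrt m\,\theta^5/\|D\|$. If $\phi\ge\theta^7$, then (3) gives $\|D\|\ge\phi/\theta$. In all cases,
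$$\mathbb P(\text{quiet}\mid\text{past})\le p_0:=\min\{1,\theta^7/\phi\}. \tag{6}$$

By (1) and (5), a quiet test multiplies the gauge by at most
$$\varrho=\max\{1,\theta^6\beta^j\phi\}.$$
If $\varrho>1$, then $\phi\le\theta^3\mu^j$ and (1) give
$$\varrho^\alpha p_0\le\theta^{6\alpha+7}\beta^{j\alpha}\phi^{\alpha-1}\le\theta^{9\alpha+4}(\beta\Lambda^{\alpha-1})^j\le\tfrac12 .$$
So the length $n_0$ of a run of quiet tests satisfies
$$\mathbb E[\varrho^{\alpha n_0}\mid\text{past}]\le\sum_{l\ge0}(\varrho^\alpha p_0)^l\le2 .$$
If $\varrho=1$, this expectation equals $1$.

By Step 2 there are $O(1)$ runs. The operations between two runs multiply the gauge by $d^{O(1)}$. Within any one test or experiment, the signals are at most $d^{O(1)}$ times the initial gauge. Conditioning on the runs in turn shows that the peak before step 5 has $\alpha$-th moment at most $(d^{O(1)}q)^\alpha$.

**Step 4: termination.** By (6), the probability of reaching step 5 with $\phi>2\theta^7$ is $O(2^{-N})$. Otherwise, (4) shows that a test with $g=0$ and $\ell=1$ has $|\zeta|\le\theta^9\sigma$. By (1), the new gauge is at most $\max\{\underline\sigma,\sigma/2\}$.

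The gauge on entering step 5 is at most $d^{O(N)}\underline\sigma$, so the algorithm ends within $d^{O(1)}N$ steps. Each impulse experiment in step 5 starts from the gauge $\underline\sigma$, so the moment bound persists. The true system is eligible in step 6, and every eligible simulator is close to it. ∎

### 4.4 Construction of the Hard Class

*Proof of Theorems 2 and 3(b).* Put $\mu_0=\lambda/\gamma$. Take $n=\lfloor cd\rfloor$ for a small $c$, and $m=d-n-1$. With $\chi^{(n)}=0$, consider the system
$$\begin{aligned}
\xi_{h+1}&=\lambda\xi_h+b^\top u_h+w^{(0)}_h,\\
\chi^{(j)}_{h+1}&=\gamma\chi^{(j+1)}_h+s_j^\top u_h+w^{(j)}_h\qquad(1\le j<n),\\
y_h&=\xi_h+\chi^{(1)}_h+z_h .
\end{aligned}$$
Draw $s_j\sim N(0,I/m)$ independently. Under $\mathbb P_1$, independently draw $b\sim N(0,(\mu_0^2-1)I/m)$. Under the reference law $\mathbb P_0$, set $b=0$. Fix a large $t<n$ and put $M_t=\max_{h<t}\|\zeta_h\|$.

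**The reference system blows up.** Under $\mathbb P_0$, the variable $\xi_{t-1}$ is a centered Gaussian of variance at least $\lambda^{2(t-1)}$, whatever the policy. So $|\xi_{t-1}|\ge\lambda^{t-1}/10$ with probability at least $0.9$.

By Markov's inequality, with probability at least $0.9$, both $\sum_j\gamma^{j-1}\|s_j\|$ and the noise part of $y_{t-1}-\xi_{t-1}$ are $O(1)$. In that case $|\xi_{t-1}|\lesssim1+M_t$. Hence
$$\mathbb P_0(M_t\ge c\lambda^t)\ge\tfrac12 . \tag{7}$$

**Comparing the two laws.** First fix the inputs, as the rows of $U\in\mathbb R^{t\times m}$. Let $Z$ be the $t\times t$ lower shift matrix, and put
$$T=I-\lambda Z,\qquad W_0=I+\tfrac1mZUU^\top Z^\top,\qquad W=\sum_{j\ge0}\gamma^{2j}Z^jW_0(Z^\top)^j .$$
The matrix $W$ is the covariance of $(\chi^{(1)}_h)_{h<t}$. The vector $(y_h)_{h<t}$ is a centered Gaussian under both laws, with covariances
$$\Sigma_0=W+I+T^{-1}T^{-\top},\qquad \Sigma_1=\Sigma_0+(\mu_0^2-1)T^{-1}(W_0-I)T^{-\top}.$$
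Since $W_0=W-\gamma^2ZWZ^\top$ and $\mu_0\gamma=\lambda$, expanding both sides verifies the identity
$$TWT^\top+(\mu_0^2-1)W_0=(\mu_0I-\gamma Z)\,W\,(\mu_0I-\gamma Z)^\top . \tag{8}$$

The ratio $\det(\Sigma+X)/\det\Sigma$ increases in $X\succeq0$ and decreases in $\Sigma\succ0$. Also $\det T=1$ and $Z$ is nilpotent. Therefore (8) gives
$$\frac{\det\Sigma_1}{\det\Sigma_0}\le\frac{\det\big(TWT^\top+(\mu_0^2-1)W_0\big)}{\det W}=\mu_0^{2t}. \tag{9}$$
Because $\Sigma_1\succeq\Sigma_0$, the two densities satisfy $p_1(y\mid U)\ge\mu_0^{-t}p_0(y\mid U)$ for *all* $y$ and $U$.

Now fix a policy and its random seed. For each system, the output is the noise response plus a strictly causal function of the output. So its density is the open-loop density evaluated at the inputs $U(y)$ that the policy chooses. This remains true after averaging over systems. Thus (7) gives
$$\mathbb P_1(M_t\ge c\lambda^t)\ge\tfrac12\mu_0^{-t}.$$

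**Restricting to a valid class.** Let $\mathscr E$ consist of the systems with
$$\|[s_1,\dots,s_{n-1}]\|\le3,\qquad \tfrac12\le\|b\|/\sqrt{\mu_0^2-1}\le2 .$$
They satisfy Assumption 1 with $S=I$. Gaussian concentration gives $\mathbb P_1(\Theta\notin\mathscr E)\le e^{-\Omega(m)}$, which is at most $\mu_0^{-n}/4$ when $n/m$ is small. So some member of $\mathscr E$ satisfies
$$\mathbb P(M_t\ge c\lambda^t)\ge\tfrac14(\gamma/\lambda)^t=\tfrac14(\lambda^t)^{-\alpha_\star}.$$
Varying $t$ proves Theorem 3(b). For $t=n-1$, Lemma 9 gives $\mathrm{Gap}(\pi)\ge c(\lambda\gamma)^t-O(dt)$, which proves Theorem 2. ∎

## 5 Conclusion

With boundedly many unstable modes, open-loop stability can be weakened to $\lambda\gamma<1$, and polynomial gap bounds fail once $\lambda\gamma>1$. We leave the boundary $\lambda\gamma=1$ open. The degree of our polynomial depends on the fixed constants and grows quickly with $r$. We have not tried to optimize it, or to make the search over $\mathscr E$ computationally efficient.

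## Appendix A. Basic Properties of the Simulators

**Lemma 8.** For arbitrary inputs and noise,
$$\|x_t\|\lesssim\gamma^t\|x_0\|+\sum_{i<t}\gamma^{t-i}\big(\|\zeta_i\|+\|w_i\|+\|z_i\|\big).$$

*Proof.* Write $Sx=(\xi,\chi)$. The bound is immediate for $\chi_t$, and for $\xi_t$ when $t<r$. For $t\ge r$, observability expresses $\xi_t$ as a bounded linear function of $u_i$, $w_i$ and $C_1\xi_i=y_i-z_i-C_2\chi_i$ for $t-r\le i<t$. ∎

Let $P$ and $\Sigma$ solve the control and prediction Riccati equations. Let
$$K=(R+B^\top PB)^{-1}B^\top PA,\qquad L=\Sigma C^\top(C\Sigma C^\top+I)^{-1}.$$

**Lemma 9.** The matrices $P,\Sigma,K,L$ have norm $O(1)$. For a constant $\gamma_0\in(0,1)$, both $\|(A-BK)^i\|$ and $\|(A-ALC)^i\|$ are $O(\gamma_0^i)$. Moreover, for every policy and $1\le t\le H$,
$$V^\star\ge(H+1)J^\star-O(d\log H),\qquad V^\pi-V^\star\ge\mathbb E\sum_{h<t}c_h-O(dt).$$

*Proof.* Consider the noiseless system started at $x$. Steering $\xi$ to zero in $r$ steps and then applying no input costs $O(\|x\|^2)$. Hence $\|P\|\lesssim1$.

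Lemma 8 then gives $\sum_i\|(A-BK)^ix\|^2\lesssim\|x\|^2$. This sum is a Lyapunov function comparable to $\|x\|^2$, so the decay is exponential.

Let $P^{(i)}\preceq P$ be the $i$-step value matrix. By Lemma 8, the $i$-step optimal trajectory visits a state of squared norm $O(\|x\|^2/(i+1))$. Switching there to the stationary controller shows that $\|P-P^{(i)}\|\lesssim1/(i+1)$.

The same arguments apply to the dual problem $(A^\top,C^\top)$, whose cost already dominates the squared state. They give the bounds for the filter, including $\|\Sigma-\Sigma_{h|h-1}\|\lesssim1/(h+1)$.

Put $P_h=P^{(H+1-h)}$, with gains $K_h$, and let
$$a_h=\operatorname{tr}Q+\operatorname{tr}P_{h+1}+\operatorname{tr}\big(K_h^\top(R+B^\top P_{h+1}B)K_h\Sigma_{h|h}\big).$$
The filtering covariance $\Sigma_{h|h}$ does not depend on the policy. So the usual completion of squares gives
$$\mathbb E\sum_{h\ge t}c_h\ge\mathbb E\,x_t^\top P_tx_t+\sum_{h\ge t}a_h,$$
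with equality for the optimal policy. Both remaining claims follow, since $a_h=O(d)$ and
$$|a_h-J^\star|\lesssim \frac d{h+1}+\frac d{H+1-h}.\qquad∎$$

**Two filters.** Define $E$ and $X$ by the following recursions, each started at $\bar x_0=0$:
$$\begin{aligned}
(E\zeta)_t&=y_t-C\bar x_t, &\bar x_{t+1}&=(A-ALC)\bar x_t+Bu_t+ALy_t,\\
(Xe)_t&=\big(C\bar x_t+e_t,\,-K(\bar x_t+Le_t)\big),\qquad &\bar x_{t+1}&=(A-BK)(\bar x_t+Le_t).
\end{aligned}$$
Then $EX=I$ and $E=E^y[I,-G]$, where $E^y_0=I$.

Put $\|\Phi\|_\rho=\sum_i\rho^{-i}\|\Phi_i\|$, and fix $\rho=\gamma_0^{1/3}$. Both filters have $\|\cdot\|_{\rho^2}\lesssim1$. For the true system, $e=E\zeta$ does not depend on the policy. Its size is at most a constant times that of the largest noise vector.

To *run $\Theta'$ from time $t_0$ with dither $\nu$* means the following. Let $\delta_t=\zeta_t$ for $t<t_0$ and $\delta_t=\nu_t\in\mathbb R^{p+m}$ afterwards. Choose the inputs so that $\zeta=X'\psi+\delta$, where $\psi$ vanishes before $t_0$. At each time, the output equation determines $\psi_t$, and the input equation then determines $u_t$. Applying $E$ gives
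$$\zeta=\Psi e+(I-\Psi E)\delta,\qquad\Psi=X'(EX')^{-1}. \tag{10}$$

**Lemma 10.** There are constants $\tau,\epsilon_0$ such that $\|\Psi\|_\rho\lesssim1$ whenever $\Theta'$ is close to $\Theta$.

*Proof.* Let $\Pi=I-X'E'$, with output rows $\Pi^y$ and input rows $\Pi^u$. Since $E'\Pi=0$, we have $\Pi^y=G'\Pi^u$. Thus $E\Pi=E^y(G'-G)\Pi^u$.

The coefficients of $E\Pi$ up to lag $\tau$ are therefore $O(\epsilon_0)$, and $\|E\Pi\|_{\rho^2}\lesssim1$. Hence
$$\|E\Pi X\|_\rho\lesssim\rho^{-\tau}\epsilon_0+\rho^\tau .$$
Choose $\tau$ and then $\epsilon_0$ to make the left side at most $1/2$. Since $(EX')(E'X)=I-E\Pi X$, the inverse $(EX')^{-1}=E'X(I-E\Pi X)^{-1}$ has bounded norm. ∎

## Appendix B. Proof of Lemma 5

Let $\iota=\lceil bd^2\log H\rceil$ for a large constant $b$. Put $q=N=\iota^2$ and $T=\lceil\iota^{12}\sqrt H\rceil$. The policy has three phases and simply stops at time $H$.

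1. Run the warm-up, obtaining $\Theta'$.
2. Run $\Theta'$ with independent standard Gaussian dither. Wait $\lceil\iota/\log(1/\rho)\rceil$ steps. On the next window $I$ of length $T$, choose $\hat\Theta\in\mathscr E$ minimizing $\|\hat E\zeta\|_I^2=\sum_{t\in I}\|(\hat E\zeta)_t\|^2$.
3. Run $\hat\Theta$ without dither.

If an instruction cannot be carried out, the policy applies zero inputs. If $\|\zeta_t\|$ would exceed $e^\iota$, it switches permanently to the safeguard below before applying $u_t$.

**The safeguard.** Start with $\bar R=e^\iota$. Using $\bar R$ as the floor of the gauge, run an impulse experiment on each input coordinate, with length $\tau$ and accuracy $\epsilon_0/(2\sqrt m)$. Select a simulator as in step 6 of Algorithm 1 and run it without dither.

Suppose the earlier signals and all noise vectors are bounded by $\bar R$. Then (10) and Lemma 10 bound all later signals by $\Gamma_f\bar R$, for some $2\le\Gamma_f\le e^{O(d\log d)}$. Whenever this bound would be exceeded, restart at that time with $\Gamma_f\bar R$ in place of $\bar R$.

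Let $\bar w$ be the largest norm of a noise vector. There are no restarts once $\bar R\ge\bar w$. So on every trajectory,
$$M\le\Gamma_f^2\max\{e^\iota,\bar w\}. \tag{11}$$

**A good event.** Sample the dither in advance. Put $\eta_t=(e_t,\nu_t)$, $\Sigma_e=C\Sigma C^\top+I$ and $\bar\Sigma=\operatorname{diag}(\Sigma_e,I)$. Let $\mathcal G$ be the event that:

- all noise and dither vectors up to time $H$ have norm at most $q$;
- for every lag $i\ge0$ and interval $I\subseteq[i,H]$, the matrix $\sum_{t\in I}\eta_t\eta_{t-i}^\top-|I|\,\bar\Sigma\,\mathbf 1_{i=0}$ has nuclear norm at most $q^2\sqrt{|I|}$.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a standard Gaussian $g$,
$$\mathbb P\big(|g^\top Yg-\operatorname{tr}Y|>x\big)\le2\exp\big(-c\min\{x^2/\|Y\|_F^2,\ x/\|Y\|\}\big).$$
If $x_0$ had law $N(0,\Sigma)$, the $\eta_t$ would be independent $N(0,\bar\Sigma)$ vectors. Each matrix entry above would then exceed $\iota^3\sqrt{|I|}$ in size with probability at most $2e^{-c\iota^3}$. Since $\Sigma\succeq I$, the actual law of $x_0$ has density at most $(\det\Sigma)^{1/2}=e^{O(d)}$ with respect to $N(0,\Sigma)$. A union bound gives $\mathbb P(\mathcal G^c)\le e^{-\iota^2}$.

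Let $\eta^I$ be $\eta$ set to zero before the interval $I$. On $\mathcal G$, expanding the convolutions shows that all filters $\Phi,\Phi'$ and intervals $I$ satisfy
$$\Big|\langle\Phi\eta^I,\Phi'\eta^I\rangle_I-\sum_i(|I|-i)_+\operatorname{tr}(\Phi_i\bar\Sigma\Phi_i'^\top)\Big|\le q^2\sqrt{|I|}\,\|\Phi\|_1\|\Phi'\|_1 . \tag{12}$$

Consider the warm-up run to completion without the safeguard, with the noise set to zero after time $H$. Let $\mathcal A$ be the event that $\mathcal G$ holds, this warm-up succeeds, and $M_0\le e^\iota/\iota$. Conditioning on the noise and using Markov's inequality gives
$$\mathbb P(\mathcal A^c)\lesssim(\Gamma\iota^3e^{-\iota})^{\alpha'} .$$
Since $\alpha'>\alpha$, the bound (11) and the Gaussian tail of $\bar w$ give, for large $b$,
$$\mathbb E[M^\alpha;\mathcal A^c]\le1/H . \tag{13}$$
From now on we work on $\mathcal A$.

**Phase 2.** By (10), the signal $i$ steps into this phase has size $O(q+\rho^iM_0)$. So the phase costs $O(M_0^2+q^2T)$.

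Put $\Delta=\hat E-E$, $\Xi=\Delta[\Psi,\,I-\Psi E]$ and $x=\|\Xi\|_1$. Then $\Xi_0=0$ and $\|\Xi\|_\rho\lesssim1$. Because of the wait, $\Delta\zeta-\Xi\eta^I$ has size $O(q\rho^i)$ at the $i$-th step of $I$.

The choice of $\hat\Theta$ gives $\|e+\Delta\zeta\|_I\le\|e\|_I$. With (12), this yields
$$\|\Xi\eta^I\|_I^2\lesssim|\langle e,\Xi\eta^I\rangle_I|+q^2\lesssim q^2\sqrt T\,x+q^2 .$$
The coefficients of $\Xi$ beyond lag $\iota$ have total norm at most $T^{-1/2}$, and $\bar\Sigma\succeq I$. So (12) and Cauchy–Schwarz also give
$$\|\Xi\eta^I\|_I^2\ge\frac{Tx^2}{4\iota}-1-q^2\sqrt T\,x^2 .$$
As $q^2\sqrt T\le T/\iota^2$, we obtain $x\lesssim\iota^5/\sqrt T$. Since $\Delta=\Xi\binom EI$,
$$\epsilon:=\|\hat E-E\|_1\lesssim\iota^{-1}H^{-1/4}.$$
The first $\tau$ Markov parameters are Lipschitz functions of $E$, so $\hat\Theta$ is close to $\Theta^\star$.

**Phase 3.** Let $\hat\Psi=\hat X(E\hat X)^{-1}$. Since $E\hat X=I-\Delta\hat X$, we have $\|\hat\Psi-\hat X\|_1\lesssim\epsilon$.

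Equip square-summable signals $\zeta$ with the norm $\|\cdot\|_c$ defined by the cost. For $a\in\mathbb R^p$, the solutions of $E\zeta=a$ are the noiseless trajectories from the state $La$, with $y_0$ replaced by $a$. The solution of least norm is therefore
$$Xa=E^*(EE^*)^{-1}a .$$
Here $EE^*\gtrsim I$ because $EX=I$. The same formula holds for $\hat X$ and $\hat E$. Hence $\|\hat\Psi a-Xa\|_c\lesssim\epsilon\|a\|$.

The signal $\hat\Psi a$ also solves $E\zeta=a$, so Pythagoras gives
$$\|\hat\Psi a\|_c^2=\|Xa\|_c^2+O(\epsilon^2\|a\|^2).$$
Summed over the columns $a$ of $\Sigma_e^{1/2}$, the terms $\|Xa\|_c^2$ give the stationary cost $J^\star$.

By (10), the signal in this phase is $\hat\Psi$ applied to the new innovations, plus a transient of size $O(q\rho^i)$. By (12), the phase costs at most
$$(H+1)\big(J^\star+O(d\epsilon^2)\big)+O(q^2\sqrt H).$$

**Conclusion.** On $\mathcal A$, all signals are $O(M_0+q)$, so the safeguard is never triggered. Together with (13), this proves the moment bound. On $\mathcal A$ the total cost is at most $(H+1)J^\star+\mathrm{poly}\cdot(\sqrt H+M_0^2)$. Elsewhere it is $O(HM^2)$. For $\alpha=2$, (13) and Lemma 9 give the bound on the gap. ∎

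## Appendix C. Proof of Lemma 6

For filters $\mathsf P$ and $Y$, define
$$W(\mathsf P,Y)=\binom{I+\mathsf PY}{UY},\qquad\mathcal N(\mathsf P,Y)=|Y|+|W(\mathsf P,Y)|+|W(\mathsf P,Y)\mathsf P| .$$
We first show that some allowed index $i$ and some $Y$ satisfy $\mathcal N(GU,Y)\lesssim\theta_i$ on the window of length $j_i$.

**Choosing the scale.** The matrix $\mathcal B=[B_1U,\dots,A_1^{r-1}B_1U]$ has at most $r$ nonzero singular values. So for one of the $r+1$ allowed indices, none lies in $[1/\theta_{i+1},1/\theta_i)$.

Let $\mathcal V$ be spanned by the left singular vectors with singular value at least $1/\theta_i$, and let $\Pi$ be the orthogonal projection onto it. Then $\|(I-\Pi)\mathcal B\|\le1/\theta_{i+1}$, and $\Pi=\mathcal B\mathcal B^\#$ for a matrix with $\|\mathcal B^\#\|\le\theta_i$. By Cayley–Hamilton, $A_1\mathcal B=\mathcal B\mathcal C$ with $\|\mathcal C\|\lesssim1$. Hence
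$$\|(I-\Pi)A_1\Pi\|\lesssim\theta_i/\theta_{i+1}.$$

Consider the system $(A',B',C')=(\Pi A_1|_{\mathcal V},\,\Pi B_1U,\,C_1|_{\mathcal V})$ on $\mathcal V$. By these estimates:

- its $l$-th Markov parameter is within $c^{\,l}\theta_i/\theta_{i+1}$ of $G^{(1)}_lU$;
- its $r$-step controllability matrix has a right inverse of norm at most $2\theta_i$;
- its $r$-step observability matrix has a left inverse of norm at most $2\kappa$.

**A deadbeat controller.** Put $\mathsf O=(I-\omega A')^{-1}$ and $\mathsf P'=\omega C'\mathsf OB'$. Let $\mathsf L$ be the filter that reconstructs the current state of a free trajectory from its last $r$ outputs. Let $-\mathsf R\xi$ be the least-norm input that steers $\xi$ to zero in $r$ steps. Then
$$\mathsf M_1=(I-\mathsf LC')\mathsf O,\qquad \mathsf M_2=\mathsf O(I-\omega B'\mathsf R)$$
are polynomials of degree at most $r$. The coefficients of $\mathsf L$ and $\mathsf M_1$ are $O(1)$. Those of $\mathsf R$ and $\mathsf M_2$ are $O(\theta_i)$.

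Take $Y=-\mathsf R\mathsf O^{-1}\mathsf L$, or $Y=0$ if $\mathcal V=\{0\}$. Substitution gives
$$\begin{aligned}
Y\mathsf P'&=-\omega\mathsf R(I-\mathsf O^{-1}\mathsf M_1)B',\\
\mathsf P'Y&=-C'(I-\mathsf M_2\mathsf O^{-1})\mathsf L,\\
\mathsf P'+\mathsf P'Y\mathsf P'&=\omega C'(\mathsf M_1+\mathsf M_2-\mathsf M_2\mathsf O^{-1}\mathsf M_1)B' .
\end{aligned}$$
These three filters and $Y$ are polynomials of degree $O(r)$ with coefficients $O(\theta_i)$. Since $|G^{(2)}U|\lesssim1$, we get $\mathcal N(\mathsf P'+G^{(2)}U,Y)\lesssim\theta_i$. Replacing $\mathsf P'$ by $G^{(1)}U$ changes $\mathcal N$ by at most $\theta_i^{\,c}c^{\,j_i}/\theta_{i+1}\le1$. This proves the claim.

**Implementation.** Impulse experiments on the columns of $U$ give a filter $\hat{\mathsf P}$ with $\hat{\mathsf P}_0=0$ and $|\hat{\mathsf P}-GU|\le1/\bar\theta$ on every allowed window. They have length $O(\log d)$ and accuracy $d^{-O(1)}$, so they multiply the gauge by $d^{O(1)}$.

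The learner selects any allowed $i$ and any $Y$ with $\mathcal N(\hat{\mathsf P},Y)\le\theta_i^2/2$. Such a pair exists by the claim. It applies $u=u^0+Uv$, where $v=Y(y-\hat{\mathsf P}v)$. Since $y=y^0+GUv$, this means
$$v=\tilde Yy^0,\qquad\tilde Y=\big(I-Y(GU-\hat{\mathsf P})\big)^{-1}Y .$$
The quantity $\mathcal N(GU,\tilde Y)$ differs from $\mathcal N(\hat{\mathsf P},Y)$ by $O(\theta_i^4\mu^{2j_i}/\bar\theta)\le1$. So $W=W(GU,\tilde Y)$ has the stated properties. ∎

## Appendix D. Proof of Theorem 4

### D.1 Upper Bound

We use a dimension count in the style of Sauer et al. (1991). We may assume $k\le d^2$. Let $T=5k\tau$, and let $\mathcal T_\Theta$ map $(u_0,\dots,u_{T-1})$ to the noiseless response $(y_1,\dots,y_T)$. This matrix has norm at most $c^T$ and is $c^T$-Lipschitz in $\Theta$. For small $\delta$, the class has a $\delta^2$-net of at most $(3\kappa/\delta^2)^k$ of its own members.

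Suppose two net points have a Markov parameter of lag at most $\tau$ that differs by at least $\epsilon_0/2$. The difference $\Delta$ of their matrices is block lower triangular, with $5k$ diagonal blocks of norm at least $\epsilon_0/2$. For a standard Gaussian $g$, conditioning on one block at a time gives
$$\mathbb P(\|\Delta g\|\le\delta)\le(2\delta/\epsilon_0)^{5k}.$$
The sum over all pairs is $(O(\delta))^k<1/2$. So some fixed $g$ with $\|g\|\le2\sqrt{mT}$ separates all these pairs by $\delta$.

Choose $\delta=e^{-O(k)}/d$ small enough that $c^T\delta^2\le\epsilon_0/4$ and $c^T\delta^2\|g\|\le\delta/4$. Then any two simulators that are not close have responses to $g$ at least $\delta/2$ apart.

Now apply $ag$ with a sufficiently large $a=e^{O(k)}dq$, and return the simulator that fits the response best. The noise contributes at most $c^Tq$, so this simulator is close to $\Theta^\star$. This is a deterministic warm-up with $\Gamma=e^{O(k)}d^{O(1)}$, and Lemma 5 applies. ∎

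### D.2 Lower Bound

We imitate Section 4.4 with $3k$ parameters. This gives a class of rank $3k+1$, which suffices after renaming $k$.

Choose $\gamma'<\gamma$ and a small $\epsilon>0$ with $\lambda\gamma'e^{-2\epsilon}>1$, and put $\mu_0=\lambda/\gamma'$. Let $m=k$ and $t=\lfloor ck\rfloor$ for a small $c$. Keep the equation for $\xi$. Let each $\chi^{(j)}$ lie in $\mathbb R^k$, with $\chi^{(t+1)}=0$, and set
$$\chi^{(j)}_{h+1}=\gamma\chi^{(j+1)}_h+(\gamma'/\gamma)^{j-1}\mathsf B_j(f)u_h+w_h^{(j)},\qquad y_h=\xi_h+v^\top\chi^{(1)}_h+z_h .$$
Here the $\mathsf B_j:\mathbb R^k\to\mathbb R^{k\times k}$ are fixed linear maps, so the system is affine in $(b,f,v)$. Independently draw
$$f,v\sim N(0,I/k),\qquad b\sim N\big(0,(1-\epsilon)(\mu_0^2-1)I/k\big).$$

**Choosing the maps.** For $x=(x_1,\dots,x_t)\in\mathbb R^{tk}$, define the matrix $\mathcal Q(x)$ by $\mathcal Q(x)f=\sum_j\mathsf B_j(f)x_j$. Put $\eta=\epsilon/16$. We can arrange that, for all $j$, all $f$ and all unit $x$:

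1. $\|\mathsf B_j(f)\|\lesssim\|f\|$;
2. $(1-\eta)\sqrt k\le\|\mathcal Q(x)\|_F\le(1+\eta)\sqrt k$;
3. $\mathcal Q(x)$ is within Frobenius distance $3\eta\sqrt k$ of a matrix of operator norm at most $3$.

To see this, draw all coefficients of the maps independently from $N(0,1/k)$. Property 1 follows from a union bound over nets of three unit spheres in $\mathbb R^k$. Property 2 is the standard singular value bound for a $k^2\times tk$ Gaussian matrix.

For fixed $x$, the distance in property 3 has median zero. By Gaussian concentration it exceeds $\eta\sqrt k$ with probability at most $e^{-\eta^2k^2/2}$. A union bound over an $\eta$-net of size $(3/\eta)^{tk}$, combined with property 2, gives property 3 when $t/k$ is small. Fix such maps.

**The conditional covariance.** Fix the inputs $U$. Let $\chi\in\mathbb R^{t\times k}$ have rows $\chi^{(1)}_h$. Given $f$ and the noise in the $\chi$ coordinates, the signal $v^\top\chi_h^{(1)}$ has covariance $\hat W=\chi\chi^\top/k$.

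Let $W^+$ be the covariance of the scalar signal $\chi^{(1)}$ of Section 4.4 when each $s_j$ is multiplied by $(\gamma'/\gamma)^{j-1}$. It dominates the matrix $W$ of that section formed with $\gamma'$ in place of $\gamma$. We claim that with probability at least $\eta/4$,
$$\hat W\succeq(1-\epsilon)W^+,\qquad\operatorname{tr}\big((W^+)^{-1}\hat W\big)\le(1+\epsilon)t . \tag{14}$$

Put $\Phi=\chi^\top(W^+)^{-1/2}/\sqrt k$. For a unit vector $a$, the vector $\Phi a$ is a centered Gaussian with covariance
$$\big(\mathcal Q(x)\mathcal Q(x)^\top+\nu I\big)/k,$$
for some $x$ and $\nu\ge0$ with $\|x\|^2+\nu=1$. These two terms come from the inputs and the noise respectively.

This covariance has trace at most $(1+\eta)^2$. Clipping the singular values of $\mathcal Q(x)$ at $3\|x\|$ shows that it dominates a matrix of norm at most $9/k$ and trace at least $(1-4\eta)^2$. By Hanson–Wright,
$$\mathbb P(\|\Phi a\|\le1-5\eta)\le2e^{-c\eta^2k}. \tag{15}$$
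By Markov's inequality, $\|\Phi\|_F^2\le(1+\eta)^3t$ with probability at least $\eta/2$.

To make (15) uniform in $a$, we use this Frobenius bound, in the spirit of Livshyts (2021). Suppose it holds and $\|\Phi a_0\|<1-8\eta$ for some unit $a_0$. For $g$ uniform in the unit ball, $\mathbb E\|\Phi g\|^2\le2$. So at least half of the points $a=a_0+\eta g$ satisfy $\|\Phi a\|\le(1-5\eta)\|a\|$.

Such points then fill at least a fraction $\frac12(\eta/2)^t$ of the ball of radius $2$. By (15), Fubini's theorem and Markov's inequality, this has probability at most $4(2/\eta)^te^{-c\eta^2k}$. That is at most $\eta/4$ when $t/k$ is small and $k$ is large. This proves (14).

**Change of measure.** Let $\mathbb P_0$ be the scalar reference law with $b=0$, the rescaled $s_j$, and output $\xi+\sqrt{1-\epsilon}\,\chi^{(1)}+z$. It satisfies (7). Its output covariance is
$$\Sigma_0=(1-\epsilon)W^++I+T^{-1}T^{-\top},\qquad T=I-\lambda Z .$$

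On the event (14), the conditional output covariance $\Sigma_1$ of our system is $\Sigma_0$ plus two positive semidefinite terms. The first comes from $b$. By (9), it multiplies the determinant by at most $\mu_0^{2t}$. The second is $\Delta=\hat W-(1-\epsilon)W^+$. It multiplies the determinant by at most $\exp(\operatorname{tr}\Sigma_0^{-1}\Delta)\le e^{4\epsilon t}$. Therefore, for all $y$ and $U$,
$$p_1(y\mid U)\ge\tfrac\eta4\,\mu_0^{-t}e^{-2\epsilon t}\,p_0(y\mid U).$$
As in Section 4.4, every policy has
$$\mathbb P_1(M_t\ge c\lambda^t)\gtrsim\mu_0^{-t}e^{-2\epsilon t}.$$

Finally, restrict $\|b\|$, $\|f\|$ and $\|v\|$ to within a factor $2$ of their root mean squares. This discards probability $e^{-\Omega(k)}$, which is negligible when $t/k$ is small. The remaining systems satisfy Assumption 1, by property 1 and $\gamma'<\gamma$. By Lemma 9, one of them has gap at least
$$c\,(\lambda\gamma'e^{-2\epsilon})^t-O(k^3)=e^{\Omega(k)}.\qquad∎$$
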